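# Minimax Estimation for Nonparametric Autoregression with Heavy-Tailed Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the function $S$ in the model $y_k=S(k/n)y_{k-1}+\xi_k$. The i.i.d. noise is symmetric, and a bound for the median of $|\xi_1|$ is known. Its law is otherwise unknown, and no moments are required.

For the quadratic risk and $|S|\le1$ we prove an oracle inequality whose constant does not depend on the noise law. Over Hölder classes of unknown smoothness $\beta$, up to a chosen order, it gives the minimax rate for every such noise with finite Fisher information. For power tails of index $\alpha<2$ this rate is $n^{-2\beta/(\alpha\beta+1)}$.

Suppose further that the noise has a positive density and belongs to a stable domain of attraction, that $|S|\le1-\epsilon$, and that the Hölder class is known. We then find the exact minimax constant for the uniform error, in probability, and attain it without knowing the density or the tail index. For $\alpha<2$ the constant is governed by a fractional Fisher information.

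## 1 Introduction

A basic model for time series with changing dynamics is the varying coefficient autoregression
$$
y_k=S(x_k)\,y_{k-1}+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n. \tag{1.1}
$$
Here $y_0$ is a constant and the $\xi_k$ are i.i.d. with an unknown law $F$. The function $S$ is to be recovered from $y_1,\dots,y_n$. We use the quadratic risk
$$
\mathcal R_F(\hat S,S)=\mathbf E_{F,S}\|\hat S-S\|^2,\qquad \|f\|^2=\int_0^1f^2(x)\,dx,
$$
and the uniform norm $|f|_*=\sup_{[0,1]}|f|$.

For light tails the problem is well understood. Pointwise minimax results are in Moulines, Priouret and Roueff [17] and Arkoun and Pergamenchtchikov [5]. Arkoun, Brua and Pergamenshchikov [3] obtained sharp oracle inequalities for the quadratic risk under unknown noise with Gaussian-type moments. In [4] they derived the Pinsker constant, at the rate $n^{-2\beta/(2\beta+1)}$.

In (1.1), however, the noise is also the source of information, because a large $\xi_k$ becomes a large regressor one step later. For constant $S$ and tail index $\alpha<2$ this leads to the rate $n^{-1/\alpha}$; see Davis, Knight and Liu [7] and Andrews, Calder and Davis [2]. For varying $S$, Akashi, Fokianos and Hirukawa [1] use self-weighting, as in Ling [16], to restore asymptotic normality. Gruber and Jirak [10] obtain fast minimax rates from a different source, namely an irregular endpoint of the noise law. To our knowledge, neither the minimax rate nor an efficiency bound has been available for (1.1) with infinite variance.

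Our goal is to determine how the best possible accuracy depends on the noise law, and to attain it without knowing that law. We treat symmetric noise with a known bound on the median of $|\xi_1|$. The answer is expressed through
$$
\Psi(u)=\mathbf E\min(1,u^2\xi_1^2).
$$

First, if $F$ has finite Fisher information, the minimax quadratic risk over a Hölder class has order $\psi_n^2$, where
$$
n\,\psi_n^{1/\beta}\,\Psi(\psi_n)=1. \tag{1.2}
$$
No condition on the tails is needed. One procedure attains this order for all such $F$ and all $\beta$ up to a chosen bound, with no logarithmic loss.

Second, suppose also that $F$ has a positive density and is attracted to an $\alpha$-stable law, $0<\alpha\le2$, and that $|S|\le1-\epsilon$. For a known Hölder class we find the exact constant for the uniform error, and we construct an efficient estimator that does not use $F$. For Gaussian noise and $S$ near zero, the constant is that of Korostelev [13] and Donoho [8]. For $\alpha<2$, the Fisher information is replaced by a fractional one, and their extremal problem in $L_2$ by one in $L_\alpha$.

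Unlike the oracle inequality of [3], ours does not have a leading constant close to one. We do not determine the exact constant for the quadratic risk.

From [3] we take the idea of controlling local estimates by the observed information. Their passage to a regression model needs a finite variance, so we pass instead to tests between the points of a net, in the manner of Le Cam and Birgé [6]. We also use Lepski's selection rule [15], Huber's construction of estimators from tests [11], and kernel estimation of the noise density as in Kreiss [14]. The main step is to compute the Chernoff exponent of the local tests. It is determined by rare large innovations and by the decaying clusters of observations that follow them.

Section 2 gives the conditions. Sections 3 and 4 define the procedures, and Section 5 states the results. Section 6 computes the error exponent. The remaining proofs are in Section 7, and auxiliary lemmas are in the Appendix.

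## 2 Main conditions

Let $\mathcal P$ be the set of symmetric laws, not concentrated at zero, with $\mathbf P(|\xi_1|\le1)\ge1/2$. Any known bound for the median of $|\xi_1|$ reduces to this case by rescaling the data. Put
$$
\chi(z)=\min(1,z^2),\qquad \Psi(u)=\mathbf E\chi(u\xi_1),\qquad \sigma(N)=\inf\{u>0:N\Psi(u)\ge1\},
$$
with $\inf\emptyset=\infty$. The function $\Psi$ is continuous and nondecreasing, and $\Psi(u)\ge u^2\Psi(1)$ for $u\le1$.

For $\beta>0$ and $r=\lceil\beta\rceil-1$ let
$$
[f]_\beta=\sup_{x\ne x'}\frac{|f^{(r)}(x)-f^{(r)}(x')|}{|x-x'|^{\beta-r}} .
$$
For $L>0$ and $0\le\epsilon<1$ set
$$
\Theta_\epsilon=\Theta_\epsilon(\beta,L)=\{S:[0,1]\to\mathbb R:\ |S|_*\le1-\epsilon,\ [S]_\beta\le L\}.
$$

Some results need the following conditions.

**H₁.** The law $F$ has a density $p$, the function $w=\sqrt p$ is absolutely continuous, and $\mathbf I=4\int (w')^2<\infty$.

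**H₂.** The density $p$ is positive, and $x\mapsto\mathbf E\,\xi_1^2\mathbf 1_{\{|\xi_1|\le x\}}$ is regularly varying at infinity with index $2-\alpha$, for some $0<\alpha\le2$.

The second part of H₂ says that $F$ is attracted to an $\alpha$-stable law. Gaussian, Laplace, Student and symmetric stable laws satisfy both conditions.

Write $\|\cdot\|_2$ for the norm of $L_2(\mathbb R)$ and $\nabla_zf=f(\cdot+z)-f$. The Hellinger affinity between the noise and its shift is
$$
\rho(z)=\int w(x)w(x+z)\,dx=1-\tfrac12\|\nabla_zw\|_2^2 .
$$
Under H₁ the ratio $(1-\rho)/\chi$ is continuous and positive, equals $\mathbf I/8$ at zero, and tends to $1$ at infinity. It is at most $1+\mathbf I$.

For $|s|<1$ define
$$
J(s)=\begin{cases}\displaystyle\frac{\alpha(2-\alpha)}2\int_0^\infty\Big(1-\prod_{j\ge0}\rho(s^jz)\Big)\frac{dz}{z^{1+\alpha}},&\alpha<2,\\[3mm]\displaystyle\frac{\mathbf I}{8(1-s^2)},&\alpha=2.\end{cases} \tag{2.1}
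$$
Finally, put
$$
D_\alpha=\inf\Big\{\int_{\mathbb R}|g|^\alpha:\ g(0)=1,\ [g]_\beta\le1\Big\},\qquad 
\mathbf c(s)=\big(2^\alpha(\alpha\beta+1)D_\alpha J(s)\big)^{-\beta/(\alpha\beta+1)}, \tag{2.2}
$$
and let $v_n$ solve
$$
n\,(v_n/L)^{1/\beta}\,\Psi(v_n)=\ln n. \tag{2.3}
$$

## 3 Passage to local tests

Let $\tau$ be the projection of $\mathbb R$ onto $[-1,1]$, and let $\mathcal F_k=\sigma\{\xi_1,\dots,\xi_k\}$. For an interval $I$, an accuracy $u>0$ and a function $f$, put
$$
A(I,u)=\sum_{x_k\in I}\chi(uy_{k-1}),\qquad 
\mathsf T(I,u,f)=\sum_{x_k\in I}\tau(uy_{k-1})\,\tau\big(y_k-f(x_k)y_{k-1}\big).
$$
We regard $A(I,u)$ as the observed information at accuracy $u$. A single regressor, however large, contributes at most one unit.

**Proposition 3.1.** *Let $F\in\mathcal P$, $I=(a,b]\subset[0,1]$ and $u,t>0$. Then*
$$
\mathbf P\big(A(I,u)<t\mid\mathcal F_{\lfloor na\rfloor}\big)\le\exp\{t+1/2-n|I|\Psi(u)/4\}. \tag{3.1}
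$$
*If $f$ is nonrandom and $\varsigma(S-f)\ge u$ on $I$ for a fixed sign $\varsigma$, then*
$$
\mathbf P\big(\varsigma \mathsf T(I,u,f)\le0,\ A(I,u)\ge t\mid\mathcal F_{\lfloor na\rfloor}\big)\le e^{-t/32}. \tag{3.2}
$$

Fix an integer $R\ge1$. Let $\Pi$ be the space of polynomials of degree less than $R$, and write $|f|_I=\sup_I|f|$. Dyadic intervals are open on the left, except that $0$ is added to the first one. We cut each dyadic interval into $K=4R^2$ equal *parts*. By Markov's inequality for polynomials, every $f\in\Pi$ satisfies $|f|\ge|f|_I/2$ on some part of $I$.

Let $\mathcal H$ be the set of powers of two in $[1/n,1]$. Take $h=2^{-l}\in\mathcal H$ and $u\ge h^R$. Put $u_j=2^{Rj}u$, and for $0\le j\le l$ let $\mathcal I_j$ be the set of dyadic intervals of length $2^jh$. For $I\in\mathcal I_j$ fix a maximal $u_j$-separated set $\mathcal N_I\subset\Pi$ for the norm $|\cdot|_I$.

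Let $f,\tilde f\in\mathcal N_I$ with $|f-\tilde f|_I>12u_j$. Take the first part $I'$ on which $|f-\tilde f|>6u_j$, and let $\varsigma$ be the sign of $f-\tilde f$ there. We say that $f$ *beats* $\tilde f$ if
$$
\varsigma \mathsf T\big(I',u,(f+\tilde f)/2\big)>0 .
$$
Two polynomials cannot beat each other.

We now choose polynomials $f_I$, going from $j=l$ down to $j=0$. Let $B_0=14\cdot2^R+2$. The *candidates* for $I\in\mathcal I_j$ are the points of $\mathcal N_I$ within $B_0u_j$ of the polynomial chosen for the parent of $I$. For $j=l$ that polynomial is taken to be zero. Let $f_I$ be a candidate that beats every candidate at distance more than $12u_j$ from it. If there is none, take any candidate. All such choices follow a fixed ordering. Set
$$
\hat S_{h,u}=f_I\quad\text{on } I\in\mathcal I_0 .
$$

Call $I\in\mathcal I_j$ *poor* if $A(I',u)<2^j/(8K)$ for one of its parts $I'$. The statistic
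$$
Z(h,u)=\sum_{j=0}^l4^{Rj}\sum_{I\in\mathcal I_j}|I|\,\mathbf 1_{\{I\text{ is poor}\}}
$$
is nonincreasing in $u$. We measure the approximation error by
$$
\omega(S,h)=\max_{I\text{ dyadic},\,|I|\ge h}\ (h/|I|)^R\inf_{f\in\Pi}|S-f|_I .
$$
It is nondecreasing in $h$. By Taylor's formula, $\omega(S,h)\le Lh^\beta$ for $S\in\Theta_0(\beta,L)$ and $\beta\le R$.

The following constants depend only on $R$ and are not optimized:
$$
\pi_j=\big(2K+(1+4B_0)^R\big)e^{-2^j/(256K)},\quad z_*=1+\sum_{j\ge0}4^{Rj}\pi_j,\quad \lambda=3B_0\sqrt{1+2z_*}.
$$

**Proposition 3.2.** *Let $F\in\mathcal P$, $|S|_*\le1$, $h\in\mathcal H$ and $u\ge h^R$. The following hold with $C=C(R)$.*

1. *If $nh\Psi(u)\ge1$, then $\mathbf P(Z(h,u)>z_*)\le Ch^{2R+1}$.*
2. *If $\omega(S,h)\le u$, then $\mathbf P\big(Z(h,u)\le z_*,\ \|\hat S_{h,u}-S\|>\lambda u\big)\le Ch^{2R+1}$.*
3. *If $\omega(S,h)\le u$, then $\mathbf P\big(A_*(h,u)\ge t,\ |\hat S_{h,u}-S|_*>14u\big)\le Ch^{-1}e^{-t/32}$. Here $A_*(h,u)$ is the minimum of $A(I',u)$ over all parts of the intervals in $\mathcal I_0$.*

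## 4 Model selection

### 4.1 The procedure for the quadratic risk

Let $\mathcal U$ be the set of powers of two in $[n^{-R},1]$. For $u\in\mathcal U$, let $\hat h(u)$ be the smallest $h\in\mathcal H$ with $h^R\le u$ and $Z(h,u)\le z_*$. Put $\hat S_u=\hat S_{\hat h(u),u}$, or $\hat S_u=0$ if there is no such $h$. Define
$$
\hat u=\min\big\{u\in\mathcal U:\ \|\hat S_u-\hat S_{u'}\|\le2\lambda u'\text{ for all }u'\in\mathcal U,\ u'\ge u\big\},\qquad \hat S_*=\tau(\hat S_{\hat u}). \tag{4.1}
$$
This estimator depends only on the data and on $R$.

### 4.2 The procedure for the uniform norm

Here $\beta$ and $L$ are known. Put $R=\lceil\beta\rceil$ and
$$
M=\ln\ln n,\qquad B=e^{M^2},\qquad \delta=(\ln n)^{-\beta/2},\qquad m=\lceil(\ln n)^{1/3}\rceil .
$$
If any quantity below is undefined, the final estimator is set to zero.

*Pilot.* Let $\tilde h$ be the smallest $h\in\mathcal H$ with $A_*(h,(1+L)h^\beta)\ge\ln^2n$. Put $\tilde S=\hat S_{\tilde h,(1+L)\tilde h^\beta}$ and $\hat\xi_k=y_k-\tilde S(x_k)y_{k-1}$.

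*Tail.* Let $\hat v$ solve (2.3) with $\Psi$ replaced by $\hat\Psi(u)=n^{-1}\sum_k\chi(u\hat\xi_k)$. Solve $\hat v=n^{-\beta/(a\beta+1)}$ for $a$, and let $\hat\alpha=\min(a,2)$.

*Density.* Let $\mathcal D_n$ be the set of laws that put mass $1/(2m)$ at each of $\pm d_1,\dots,\pm d_m$, where $d_i\in m^{-1}\mathbb Z\cap[0,e^m]$. It has $n^{o(1)}$ elements. For $\nu\in\mathcal D_n$, let $p_\nu$ be the density of $\nu*\mathcal N(0,M^{-8})$ and put
$$
q_\nu=\sqrt{p_\nu+1/M}.
$$
Let $\hat\nu\in\mathcal D_n$ be nearest, in Kolmogorov distance, to the empirical law of the $\hat\xi_k$.

Compute $\hat{\mathbf c}$ from (2.1)–(2.2), using $\hat\alpha$ and $\hat\rho(z)=\max\big(0,1-\frac12\|\nabla_zq_{\hat\nu}\|_2^2\big)$. Put $\hat r(x)=\hat{\mathbf c}(\tilde S(x))\,\hat v$.

*Final estimate.* Let $\bar v$ be the power of two in $[\hat v,2\hat v)$, and $\bar h=(\bar v/L)^{1/\beta}$. Cut $[0,1]$ into cells $\Delta$ of length $\bar h$, the last possibly shorter. For a cell $\Delta$, let $I$ be its $M\bar h$-neighbourhood in $[0,1]$. Fix a maximal $\delta\bar v$-separated set $\mathcal M_I\subset\Theta_0$ for $|\cdot|_I$, and put
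$$
\mathcal L(f)=\sum_{x_k\in I}\mathbf 1_{\{\bar v|y_{k-1}|\le M\}}\ln q_{\hat\nu}\big(y_k-f(x_k)y_{k-1}\big). \tag{4.2}
$$
For $x\in\Delta$ set
$$
\hat S_\infty(x)=\inf\Big\{\theta:\ \max_{f(x)\le\theta-\hat r(x)}\mathcal L(f)>\max_{f(x)\ge\theta+\hat r(x)}\mathcal L(f)\Big\}. \tag{4.3}
$$
Both maxima run over $f\in\mathcal M_I$ with $|f-\tilde S|_I\le B\bar v$, and $\max\emptyset=-\infty$. This estimator uses neither $F$ nor $\epsilon$.

## 5 Main results

We begin with the oracle inequality. It needs no density, no moments and no stability margin.

**Theorem 5.1.** *There is $C=C(R)$ such that, for all $n\ge1$, all $F\in\mathcal P$ and all measurable $S$ with $|S|_*\le1$,*
$$
\mathcal R_F(\hat S_*,S)\le C\min_{h\in\mathcal H}\big\{\omega^2(S,h)+\sigma^2(nh)+h^{2R}\big\}.
$$
*In particular, for all $0<\beta\le R$ and $L>0$, with $\psi_n$ given by (1.2),*
$$
\sup_{S\in\Theta_0(\beta,L)}\mathcal R_F(\hat S_*,S)\le C(1+L^2)\,\psi_n^2 .
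$$

For regular noise this order cannot be improved, even if $F$ is known.

**Theorem 5.2.** *Let $F\in\mathcal P$ satisfy H₁, and let $\beta,L>0$ and $0\le\epsilon<1$. There is $c=c(\beta,L,\epsilon,\mathbf I)>0$ such that, whenever $n\ge4$ and $\psi_n\le1$,*
$$
\inf_{\hat S}\sup_{S\in\Theta_\epsilon(\beta,L)}\mathcal R_F(\hat S,S)\ge c\,\psi_n^2 .
$$

**Remark 5.1.** For $F\in\mathcal P$ satisfying H₁, the two theorems give the following orders.

| Noise | Minimax quadratic risk |
|---|---|
| finite variance | $n^{-2\beta/(2\beta+1)}$ |
| $\mathbf P(\xi_1>x)\asymp x^{-2}$ | $(n\ln n)^{-2\beta/(2\beta+1)}$ |
| $\mathbf P(\xi_1>x)\asymp x^{-\alpha}$, $0<\alpha<2$ | $n^{-2\beta/(\alpha\beta+1)}$ |
| $\mathbf P(\xi_1>x)\asymp1/\ln x$ | $(\ln n/n)^{2\beta}$ |

When $\beta(2-\alpha)>1$, the risk in the third line is $o(1/n)$. An oracle inequality with a remainder of order $1/n$ could not detect it.

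To state the exact constant, define the normalized uniform error
$$
\mathcal E_n(\hat S,S)=\sup_{0\le x\le1}\frac{|\hat S(x)-S(x)|}{\mathbf c(S(x))\,v_n}.
$$

**Theorem 5.3.** *Let $F\in\mathcal P$ satisfy H₁ and H₂, and let $\beta,L>0$ and $0<\epsilon<1$. For every $0<\eta<1$, the estimator (4.3) satisfies*
$$
\lim_{n\to\infty}\ \sup_{S\in\Theta_\epsilon}\mathbf P_{F,S}\big(\mathcal E_n(\hat S_\infty,S)>1+\eta\big)=0. \tag{5.1}
$$
*Conversely, for every constant $s$ with $|s|<1-\epsilon$ and every $\eta'>0$,*
$$
\lim_{n\to\infty}\ \inf_{\hat S}\ \sup_{S\in\Theta_\epsilon,\ |S-s|_*\le\eta'}\mathbf P_{F,S}\big(\mathcal E_n(\hat S,S)>1-\eta\big)=1. \tag{5.2}
$$
*The infimum includes estimators that know $F$.*

**Remark 5.2.** Since $J(s)\ge J(0)$, the minimax uniform error over all of $\Theta_\epsilon$ is $\mathbf c(0)v_n$, in the sense of (5.1)–(5.2). For $\alpha<2$,
$$
J(0)=\frac{\alpha(2-\alpha)}8\iint\frac{\big(\sqrt{p(x)}-\sqrt{p(x')}\big)^2}{|x-x'|^{1+\alpha}}\,dx\,dx' .
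$$
Up to normalization, this is the fractional Fisher information used in kinetic theory; see [18].

Also $J(s)\le J(0)/(1-|s|^\alpha)$. For $\alpha=2$ there is equality, which gives the factor $1-S^2$ of [4, 5]. For $\alpha<2$ and $s\ne0$ the inequality is strict, because large regressors arrive in clusters.

**Remark 5.3.** For $\beta\le1$ the extremal function in (2.2) is $(1-|t|^\beta)_+$. Hence $D_\alpha=\frac2\beta\mathrm B(\frac1\beta,\alpha+1)$, where $\mathrm B$ is the beta function. For standard Gaussian noise this gives Korostelev's constant $\mathbf c(0)=\big(\frac{\beta+1}{2\beta^2}\big)^{\beta/(2\beta+1)}$.

## 6 Properties of the likelihood criterion

This section uses the assumptions of Theorem 5.3. We write $v=v_n$, $h=(v/L)^{1/\beta}$, $\Psi=\Psi(v)$ and $\kappa=1/(\alpha\beta+1)$. By (2.3) and Lemma A.1,
$$
nh\Psi=\ln n,\qquad h=n^{-\kappa+o(1)},\qquad \Psi=n^{-(1-\kappa)+o(1)},\qquad v^2\le C\Psi .
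$$
Constants may depend on $F,\beta,L,\epsilon,y_0$. All limits are uniform in $S\in\Theta_\epsilon$. Since $\mathbf E|\xi_1|^{\alpha/3}<\infty$ and $|\cdot|^{\alpha/3}$ is subadditive,
$$
\sup_k\mathbf E|y_k|^{\alpha/3}\le C. \tag{6.1}
$$

Fix an even smooth function $\zeta$ with $\mathbf 1_{[-1,1]}\le\zeta\le\mathbf 1_{[-2,2]}$. Let $\mathcal D_n^*$ consist of the laws in $\mathcal D_n$ within Kolmogorov distance $m^{-1/2}$ of $F$. Let $\Omega_n$ be the event that $A(I,v)\le\ln^5n$ for every interval of length at most $M^2h$.

**Proposition 6.1.** *With probability tending to one, $|\tilde S-S|_*\le Cv\ln^{2\beta}n$, the event $\Omega_n$ occurs, and $\hat\nu\in\mathcal D_n^*$. Moreover, in probability,*
$$
\frac{\hat v}v\to1,\qquad\sup_x\Big|\frac{\hat r(x)}{\mathbf c(S(x))v}-1\Big|\to0 .
$$

*Proof.* Take $h_1\in\mathcal H\cap[h\ln^2n,2h\ln^2n)$. Then $nh_1\Psi((1+L)h_1^\beta)\ge\ln^3n$, so (3.1) gives $\mathbf P(\tilde h\le h_1)\to1$. Proposition 3.2(3), summed over $\mathcal H$, gives the bound for $\tilde S$.

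With probability tending to one, $\max_k|\xi_k|\le n^{2/\alpha}$. Put $\xi_k=0$ for $k\le0$, and $l=\lceil C\ln n\rceil$ with $C$ large. On this event
$$
|y_{k-1}|\le\sum_{j=1}^l|\xi_{k-j}|+(1-\epsilon)^{k-1}|y_0|+1/n .
$$
The function $\sqrt\chi$ is subadditive. Hence, for all $u\le1$ and $k_1\le k_2$,
$$
\sum_{k=k_1}^{k_2}\chi(uy_{k-1})\le C\ln^2n\,\Big(1+\sum_{k=k_1-l}^{k_2}\chi(u\xi_k)\Big). \tag{6.2}
$$
For $u=v$ and $k_2-k_1\le M^2nh$, the last sum has mean $O(M^2\ln n)$. By Chernoff's bound it exceeds $\ln^2n$ with probability $o(n^{-2})$. Thus $\mathbf P(\Omega_n)\to1$.

When the bound for $\tilde S$ holds, $|\hat\xi_k-\xi_k|\le v^{1/4}$ unless $|y_{k-1}|>v^{-1/4}$. By (6.1), the exceptional indices have expected frequency $O(v^{\alpha/12})$. Since $p$ is bounded, the empirical law of the residuals is at Kolmogorov distance $O_{\mathbf P}(n^{-c})$ from $F$. Rounding the quantiles of $F$ gives a member of $\mathcal D_n$ at distance $O(1/m)$. Thus $\mathbf P(\hat\nu\in\mathcal D_n^*)\to1$.

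Fix $t>0$. Since $n\Psi\to\infty$, Chebyshev's inequality gives
$$
n^{-1}\sum_k\chi(tv\xi_k)=(1+o_{\mathbf P}(1))\Psi(tv).
$$
Replacing $\xi_k$ by $\hat\xi_k$ changes the square root of this average by at most $\big(n^{-1}\sum_k\chi(v^{3/2}y_{k-1})\big)^{1/2}$. By (6.2) this is $o_{\mathbf P}(\sqrt\Psi)$. Monotonicity now yields $\hat v/v\to1$, and so $\hat\alpha\to\alpha$.

By Lemma A.4, $\sup_z|\hat\rho(z)-\rho(z)|/z^2\to0$ in probability. Lemmas A.1 and A.3 give the assertion about $\hat r$. ∎

In the next proposition the following objects are nonrandom: a law $\nu\in\mathcal D_n^*$, used in (4.2) in place of $\hat\nu$; a value $\bar v\in[v/2,4v]$; and a cell $\Delta$ with its neighbourhood $I$. Let $f_0\in\mathcal M_I$ satisfy $|f_0-S|_I\le\delta\bar v$.

**Proposition 6.2.** *Fix $T\ge1$ and $\eta>0$. Let $f\in\mathcal M_I$ with $|f-f_0|_I\le8Bv$, let $x\in\Delta$, and put $g(t)=(f_0-f)(x+ht)/v$. For large $n$, uniformly in all these choices,*
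$$
\mathbf P\big(\mathcal L(f)\ge\mathcal L(f_0),\ \Omega_n\big)\le n^{\eta-E},\qquad 
E=J(S(x))\int_{\{|t|\le T,\ x+ht\in[0,1]\}}(|g(t)|\wedge T)^\alpha\,dt .
$$

*Proof.* **Step 1: a smooth bound for the affinity.** Fix a small $\eta_0>0$. Define $\varphi$ by $e^{-\varphi(z)}=1-z^2\theta(z)$, where $\theta$ is even, smooth and compactly supported, and
$$
0\le z^2\theta(z)\le(1-\eta_1)(1-\rho(z)).
$$
By Lemma A.1, whose notation we use, we can choose $\eta_1>0$, $\theta$ and an integer $l$ so that
$$
\Big\langle1-\exp\Big\{-\sum_{j<l}\varphi(s^j\,\cdot)\Big\}\Big\rangle_\alpha\ge J(s)-\eta_0\qquad\text{for all }|s|\le1-\epsilon. \tag{6.3}
$$
The function $\varphi$ is even, smooth and compactly supported. It satisfies $0\le\varphi(z)\le Cz^2$ and $e^{-\varphi}\ge\rho+c\chi$ for some $c>0$.

**Step 2: one observation.** Let $k_1,\dots,k_2$ be the indices with $x_k\in I$. Put
$$
s_k=S(x_k),\qquad g_k=(f_0-f)(x_k)/v,\qquad a_k=vy_k,
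$$
so that $a_k=s_ka_{k-1}+v\xi_k$. On the rescaled interval $I$ we have $|g|\le8B$ and $[g]_\beta\le2$. Hence the oscillation of $g$ between adjacent design points is at most $CB(nh)^{-(\beta\wedge1)}$. In particular,
$$
\max_k|g_{k+1}-g_k|\to0. \tag{6.4}
$$

Write $e^{\mathcal L(f)-\mathcal L(f_0)}=\prod_k\Lambda_k$, with one factor for each term of (4.2). Fix $k$, put $a=a_{k-1}$, and let $\mathbf E'$ denote expectation given $\mathcal F_{k-1}$. If $\bar v|y_{k-1}|\le M$, then
$$
\Lambda_k=\frac{q_\nu(\xi_k+d+z)}{q_\nu(\xi_k+d)},\qquad z=g_ka,\qquad d=(S-f_0)(x_k)y_{k-1},\qquad |d|\le4\delta|a| .
$$
The functions $q_\nu,1/q_\nu,q_\nu',q_\nu''$ are bounded by $M^C$. So both $|\Lambda_k-1|$ and $|\partial\Lambda_k/\partial d|$ are at most $M^C\sqrt{\chi(z)}$. By Lemma A.4, for large $n$,
$$
\begin{aligned}\mathbf E'\Lambda_k&\le\rho(z)+o(1)\chi(z)+M^C\delta|a|\sqrt{\chi(z)}\\&\le\rho(z)+o(1)\chi(z)+\delta^{3/2}a^2\le e^{-\varphi(z)+\delta a^2}.\end{aligned}
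$$
Define
$$
\varphi_k(a)=\mathbf 1_{\{|g_k|\ge\eta_0\}}\varphi(g_ka)-\delta a^2\zeta\big(a/(2M)\big).
$$
If $\bar v|y_{k-1}|>M$, then $\Lambda_k=1$ and $|a|>M/4$, so the first term of $\varphi_k(a)$ vanishes for large $n$. In both cases,
$$
\mathbf E'\Lambda_k\le e^{-\varphi_k(a)},\qquad|\Lambda_k-1|\le n^{o(1)}\sqrt{\chi(a)}. \tag{6.5}
$$

**Step 3: charging a cluster to the innovation that starts it.** Put $W_{k_2+1}=0$ and
$$
W_k(a)=\varphi_k(a)+W_{k+1}(s_ka),\qquad V_k=e^{-W_k},\qquad\Phi_k=1-\mathbf EV_{k+1}(v\xi_1).
$$
Thus $W_k(a)=\sum_{j\ge k}\varphi_j(s_{j-1}\cdots s_ka)$.

By (6.4), the numbers $(|g_j|\vee\eta_0)|s_{j-1}\cdots s_ka|$ decrease in $j$ with ratio at most $1-\epsilon/2$. Since $\varphi(z)\le Cz^2\mathbf 1_{\{|z|\le C\}}$, the first terms of the $\varphi_j$ have a bounded sum. The second terms contribute at most $C\delta M^2\chi(a)$ in modulus. So $V_k$ is even, $V_k(0)=1$, and $c\le V_k\le C$. Its first three derivatives are bounded by $n^{o(1)}$.

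Apply Lemma A.2 to $U(a,b)=V_{k+1}(s_ka+b)-V_{k+1}(s_ka)V_{k+1}(b)$, with $b=v\xi_k$. By the symmetry of the noise and (6.5),
$$
|\mathbf E'U|\le n^{o(1)}\sqrt{\chi(a)}\,\Psi,\qquad|\mathbf E'(\Lambda_k-1)U|\le n^{o(1)}\chi(a)\sqrt\Psi .
$$
Since $|V_{k+1}-1|\le n^{o(1)}\chi$, the conditional covariance of $\Lambda_k$ and $V_{k+1}(b)$ is also at most $n^{o(1)}\sqrt{\chi(a)}\,\Psi$ in modulus. Combining these bounds with (6.5) gives
$$
\mathbf E'\big[\Lambda_kV_{k+1}(a_k)\big]\le V_k(a_{k-1})\,e^{-\Phi_k+\varepsilon_k},\qquad\varepsilon_k=n^{o(1)}\sqrt\Psi\,\big(\chi(a_{k-1})+\Psi\big).
$$
Hence $V_{k+1}(a_k)\prod_{j=k_1}^k\Lambda_je^{\Phi_j-\varepsilon_j}$ is a supermartingale with initial value at most $C$. On $\Omega_n$ we have $\sum_k\varepsilon_k=o(1)$. Markov's inequality yields
$$
\mathbf P\Big(\prod_k\Lambda_k\ge1,\ \Omega_n\Big)\le C\exp\Big\{-\sum_k\Phi_k\Big\}. \tag{6.6}
$$

**Step 4: the exponent.** For every $k$ we have $\Phi_k\ge-C\delta M^2\Psi$. The sum of these errors over $I$ is $O(\delta M^3\ln n)=o(\ln n)$.

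Now let $|x_k-x|\le Th$, $k\le k_2-l$ and $|g_k|\ge2\eta_0$. Put $s=S(x)$. By (6.4),
$$
W_{k+1}(b)\ge\sum_{j<l}\varphi\big((s^j+o(1))g_kb\big)-C\delta M^2\chi(b).
$$
Since $|g_k|v\to0$, Lemma A.1 and (6.3) give
$$
\Phi_k\ge(J(s)-2\eta_0)\,\Psi(|g_k|v)-C\delta M^2\Psi .
$$
This holds uniformly, because Lemma A.1 applies along every sequence of choices for which $s$ converges.

By monotonicity and regular variation, $\Psi(|g_k|v)\ge(1-o(1))(|g_k|\wedge T)^\alpha\Psi$. Summing over $k$ and using $nh\Psi=\ln n$, we get $\sum_k\Phi_k\ge(E-\eta/2)\ln n$, provided $\eta_0$ is small enough. Now apply (6.6). ∎

The next result shows that no test has a better exponent.

**Proposition 6.3.** *Fix $|s|<1$, $\eta>0$ and a continuous function $g$ supported in $(-T,T)$. Consider the observations with $x_k$ in an interval $(x-Th,x+Th]\subset[0,1]$. Let $P_\pm$ be their laws under $S=s\pm vg((\cdot-x)/h)$, given that the preceding observation equals $y$. For large $n$, uniformly in $x$ and $|y|\le1/v$,*
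$$
\int\min(dP_+,dP_-)\ge n^{-E-\eta},\qquad E=J(s)\int|2g|^\alpha .
$$

*Proof.* Number these observations $1,\dots,N$, so that $N\sim2Tnh$. Put
$$
g_k=2g((x_k-x)/h),\quad a_k=vy_k,\quad r_k=y_k-sy_{k-1},\quad b_k=vr_k,\quad z_k=g_ka_{k-1}.
$$
Then $a_k=sa_{k-1}+b_k$ and $|a_0|\le1$. Under $P_\pm$, the conditional density of $r_k$ is $p_\pm(r)=p(r\mp z_k/2)$.

Fix $\eta_0>0$ and $H\ge1$; the constants below may depend on them. Since $p>0$, the function $-z^{-2}\ln\rho(z)$ is positive and continuous. So there is a smooth even function $\varphi$ with
$$
-\ln\rho\le\varphi\le-(1+\eta_0)\ln\rho .
$$
Put $W_{N+1}=0$ and
$$
W_k(a)=\varphi(g_ka)+W_{k+1}(sa),\quad V_k(b)=e^{-W_{k+1}(b)}\zeta(b/H),\quad\Phi_k=1-\mathbf EV_k(v\xi_1).
$$
The $W_k$ and their first three derivatives are uniformly bounded on compact sets. Also $0\le\Phi_k\le C\Psi$.

Let $Q$ be the law under which $r_k$ has the conditional density
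$$
Z_k^{-1}\sqrt{p_+(r)p_-(r)}\;V_k(vr),
$$
where $Z_k$ is the normalizing factor. This density is even. Under $Q$ we have $|b_k|\le2H$, so $a_k$ and $z_k$ stay bounded.

From $\sqrt{p_+p_-}\le(p_++p_-)/2$ and Taylor's formula,
$$
\rho(z_k)-Z_k=\int\sqrt{p_+p_-}\,\big(1-V_k(vr)\big)\,dr\le\Phi_k+Cv^2z_k^2 .
$$
On the range of $z_k$ we have $1/\rho(z)\le1+Cz^2$. It follows that $Z_k\ge c$ and
$$
\ln Z_k\ge-\varphi(z_k)-\Phi_k-C\Psi(a_{k-1}^2+\Psi). \tag{6.7}
$$
The same bound on $\sqrt{p_+p_-}$ shows that the conditional second moment of $b_k$ is at most $C\Psi$. Therefore $\mathbf E_Qa_k^2\le s^{2k}+C\Psi$, and
$$
\sum_k\mathbf E_Qa_{k-1}^2\le C\ln n. \tag{6.8}
$$

Let $\ell_k=\frac12\ln(p_+/p_-)(r_k)$. The ratio of the smaller of the densities of $P_\pm$ to the density of $Q$ equals
$$
e^{-|\sum_k\ell_k|}\prod_k\frac{Z_k}{V_k(b_k)} .
$$
Use $-\ln V_k\ge W_{k+1}$, Jensen's inequality, (6.7) and (6.8). This gives
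$$
\ln\int\min(dP_+,dP_-)\ge-\sum_k\Phi_k-\mathbf E_Q\sum_k\big(\varphi(z_k)-W_{k+1}(b_k)\big)-\mathbf E_Q\Big|\sum_k\ell_k\Big|-o(1). \tag{6.9}
$$

We bound the three sums, starting with the last. Each $\ell_k$ is odd in $r_k$, so the $\ell_k$ are martingale differences under $Q$. The inequality $tt'\ln^2(t/t')\le(t-t')^2$ for $t,t'>0$ bounds their conditional variances by $C(1-\rho(z_k))\le Ca_{k-1}^2$. By (6.8), $\mathbf E_Q|\sum_k\ell_k|=O(\sqrt{\ln n})$.

The second sum in (6.9) telescopes to
$$
W_1(a_0)+\sum_k\big[W_{k+1}(sa_{k-1}+b_k)-W_{k+1}(sa_{k-1})-W_{k+1}(b_k)\big].
$$
By Lemma A.2 and the conditional symmetry of $b_k$, its expectation is at most $C+C\Psi\sum_k\mathbf E_Q|a_{k-1}|$. By (6.8) this is $O(1)$.

Finally, $\Phi_k\le\mathbf E\big(1-e^{-W_{k+1}(v\xi_1)}\big)+\mathbf P(v|\xi_1|>H)$. Apply Lemma A.1 at each fixed rescaled time, and then bounded convergence. Since $1-e^{-(1+\eta_0)t}\le(1+\eta_0)(1-e^{-t})$ for $t\ge0$, we get
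$$
\limsup_{n\to\infty}\frac1{\ln n}\sum_k\Phi_k\le(1+\eta_0)E+2TH^{-\alpha}.
$$
Taking $\eta_0$ small and $H$ large completes the proof. ∎

## 7 Proofs

### 7.1 Proof of Proposition 3.1

For real $d$ we have $\max(|d+\xi_1|,|d-\xi_1|)\ge|\xi_1|$. By symmetry, $\mathbf E\chi(u(d+\xi_1))\ge\Psi(u)/2$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$
\mathbf E\big(e^{-\chi(uy_k)}\mid\mathcal F_{k-1}\big)\le e^{-\Psi(u)/4}.
$$
After its first term is dropped, $A(I,u)$ has at least $n|I|-2$ terms. Markov's inequality gives (3.1).

The function $\bar\tau(t)=\mathbf E\tau(\xi_1+t)$ is odd, nondecreasing and Lipschitz. For almost all $t\in[0,1]$,
$$
\bar\tau'(t)\ge\mathbf P(-1\le\xi_1\le0)\ge1/4 .
$$
Let $X_k$ be the $k$-th term of $\varsigma\mathsf T(I,u,f)$, and $\chi_k=\chi(uy_{k-1})$. Then $\mathbf E(X_k\mid\mathcal F_{k-1})\ge\chi_k/4$ and $|X_k|\le\sqrt{\chi_k}$. Hoeffding's lemma gives
$$
\mathbf E\big(e^{-X_k/4}\mid\mathcal F_{k-1}\big)\le e^{-\chi_k/32}.
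$$
So $\exp\{-\varsigma\mathsf T/4+A/32\}$ has conditional mean at most one, and (3.2) follows. ∎

### 7.2 Proof of Proposition 3.2

We first prove a concentration bound. Suppose that each $I=(a,b]\in\mathcal I_j$ carries an event $\Gamma_I\in\mathcal F_{\lfloor nb\rfloor}$ with $\mathbf P(\Gamma_I\mid\mathcal F_{\lfloor na\rfloor})\le\pi_j$. Put
$$
X_j=\sum_{I\in\mathcal I_j}|I|\big(\mathbf 1_{\Gamma_I}-\mathbf P(\Gamma_I\mid\mathcal F_{\lfloor na\rfloor})\big),\qquad d=4R+2 .
$$
Burkholder's inequality gives $(\mathbf E|X_j|^d)^{1/d}\le C(2^jh)^{1/2}\pi_j^{1/d}$. Thus $\sum_j4^{Rj}X_j$ has $L_d$-norm at most $C\sqrt h$. By the definition of $z_*$,
$$
\mathbf P\Big(\sum_j4^{Rj}\sum_{I\in\mathcal I_j}|I|\mathbf 1_{\Gamma_I}>z_*\Big)\le Ch^{2R+1}. \tag{7.1}
$$

If $nh\Psi(u)\ge1$, then by (3.1) an interval in $\mathcal I_j$ is poor with conditional probability at most $2Ke^{-2^j/(8K)}\le\pi_j$. This proves part 1.

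Now let $\omega(S,h)\le u$. For $I\in\mathcal I_j$ choose a nonrandom $f_I^0\in\mathcal N_I$ with $|f_I^0-S|_I\le2u_j$. Call $I$ *bad* if $f_I^0$ fails to beat some $f\in\mathcal N_I$ with
$$
12u_j<|f-f_I^0|_I\le2B_0u_j .
$$
A comparison of volumes shows that there are at most $(1+4B_0)^R$ such $f$. On the part used by the test,
$$
\varsigma\big(S-(f_I^0+f)/2\big)\ge3u_j-2u_j\ge u,
$$
so (3.2) applies. Hence $I$ is bad but not poor with conditional probability at most $\pi_j$. Let $Z'$ be the sum in (7.1) for these events.

Suppose that the parent polynomial is within $14u_{j+1}$ of $S$ on $I$. This is true for $j=l$, since $u_l\ge1$. Then $f_I^0$ is a candidate. If $I$ is not bad, $f_I^0$ beats all candidates more than $12u_j$ away. The chosen $f_I$ then has the same property, so $|f_I-f_I^0|_I\le12u_j$ and $|f_I-S|_I\le14u_j$.

By induction, the error is at most $14u$ at any point that lies in no bad interval. If $A_*(h,u)\ge t$, then every part at every level has information at least $t$. A union bound over fewer than $2/h$ intervals proves part 3.

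If the largest bad interval containing a point has level $j$, the error at that point is at most
$$
14u_{j+1}+B_0\sum_{i\le j}u_i\le3B_0u_j .
$$
Therefore $\|\hat S_{h,u}-S\|^2\le9B_0^2u^2(1+Z(h,u)+Z')$. Part 2 follows from (7.1) applied to $Z'$. ∎

### 7.3 Proof of Theorem 5.1

Fix $h_*\in\mathcal H$ and put $t=\max\{\omega(S,h_*),\sigma(nh_*),h_*^R\}$. The loss is at most $4$, so we may assume $t\le1$. Choose $u_*\in\mathcal U\cap[t,2t]$.

Let $\Gamma$ be the event that $Z(h_*,u_*)\le z_*$ and that none of the events in Proposition 3.2(2) occurs for $h\in\mathcal H$, $h\le h_*$, $u\in\mathcal U$, $u\ge u_*$. Since $u_*\ge h_*^R$,
$$
\mathbf P(\Gamma^c)\le Ch_*^{2R+1}\big(1+\ln(1/h_*)\big)\le Ch_*^{2R}.
$$
On $\Gamma$, every $u\ge u_*$ in $\mathcal U$ satisfies $\hat h(u)\le h_*$, and hence $\|\hat S_u-S\|\le\lambda u$. So $u_*$ meets the condition in (4.1), and $\hat u\le u_*$. It follows that
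$$
\|\hat S_{\hat u}-S\|\le\|\hat S_{\hat u}-\hat S_{u_*}\|+\|\hat S_{u_*}-S\|\le3\lambda u_* .
$$
Projection onto $[-1,1]$ does not increase the error. This proves the oracle inequality.

For the second assertion we may assume $\psi_n\le1$. By (1.2), $\psi_n^{1/\beta}\ge1/n$. Choose $h\in\mathcal H\cap[\psi_n^{1/\beta},2\psi_n^{1/\beta}]$. Then $\sigma(nh)\le\psi_n$, $h^R\le2^R\psi_n$ and $\omega(S,h)\le2^RL\psi_n$. ∎

### 7.4 Proof of Theorem 5.2

Put $c_0=1/(2000(1+\mathbf I))$ and $N=\lceil c_0n\psi_n^{1/\beta}\rceil$. Then $N\le n/3$ and $(N-1)\Psi(\psi_n)\le c_0$. Fix a nonzero smooth $g$ supported in $(0,1)$, with $|g|\le1$. Consider
$$
S_\theta(x)=c_1\psi_n\sum_{i=1}^{\lfloor n/N\rfloor-1}\theta_i\,g(nx/N-i),\qquad\theta_i\in\{0,1\}.
$$
For small $c_1=c_1(\beta,L,\epsilon,\mathbf I)\le1$, all these functions belong to $\Theta_\epsilon$.

Because $S_\theta(iN/n)=0$, the blocks $(y_{iN},\dots,y_{iN+N-1})$ are independent. The law of block $i$ is $P_0$ or $P_1$, according to $\theta_i$. We bound their total variation distance by a stopping argument, as in [12].

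Let $d_k$ be the coefficients in the block when $\theta_i=1$. Under $P_0$ the block is pure noise, so
$$
\mathbf E_0\sum_k\big(1-\rho(d_ky_{k-1})\big)\le(1+\mathbf I)(N-1)\Psi(\psi_n)\le1/2000 .
$$
Let $\varkappa$ be the first index at which the partial sum exceeds $1/200$, and $\varkappa=\infty$ if there is none. This time is predictable, and $P_0(\varkappa<\infty)\le1/10$.

Let $P'$ use the transitions of $P_1$ before $\varkappa$, and those of $P_0$ from $\varkappa$ on. The affinity of $P_0$ and $P'$ is the mean of $\prod_{k<\varkappa}\rho(d_ky_{k-1})$ under the law whose transitions are their normalized geometric means. It is therefore at least $1-1/200$, and $\mathrm{TV}(P_0,P')\le1/10$.

The laws $P'$ and $P_1$ agree on $\{\varkappa=\infty\}$. So $\mathrm{TV}(P',P_1)\le P'(\varkappa<\infty)\le1/5$, and $\mathrm{TV}(P_0,P_1)\le3/10$.

There are at least $n/(3N)$ disjoint bumps, each of squared norm $c_1^2\psi_n^2\|g\|^2N/n$. Assouad's lemma [19, Section 2.7] gives the result. ∎

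### 7.5 Proof of Theorem 5.3

We use the notation of Section 6.

*Upper bound.* Put $r(x)=(1+\eta)\mathbf c(S(x))v$. Fix $\nu,\bar v,\Delta,f_0$ as in Proposition 6.2. Call $f\in\mathcal M_I$ a *rival* if $|f-f_0|_I\le8Bv$ and $|f(x)-f_0(x)|\ge2r(x)$ for some $x\in\Delta$.

To count the rivals, cut $I$ into $CM\delta^{-1/\beta}$ pieces and round the Taylor coefficients of $f-f_0$ on each piece. The logarithm of their number is at most
$$
CM\delta^{-1/\beta}\ln(B/\delta)=o(\ln n).
$$

For a rival and a corresponding point $x$, the function $g$ of Proposition 6.2 has $[g]_\beta\le2$ and $|g(0)|\ge2c'$, where $c'=(1+\eta)\mathbf c(S(x))$. By (2.2),
$$
J(S(x))\,2^\alpha(c')^{\alpha+1/\beta}D_\alpha=(1+\eta)^{\alpha+1/\beta}\kappa .
$$
Apply Lemma A.3 to $g((c')^{1/\beta}t)/(2c')$. It gives constants $T$ and $\eta_2>0$ such that $E\ge\kappa+2\eta_2$ when $x\in[Th,1-Th]$, and $E\ge2\eta_2$ for all other $x$.

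There are $n^{\kappa+o(1)}$ cells, and only $O(1)$ of them come within $Th$ of an endpoint. There are $n^{o(1)}$ pairs $(\nu,\bar v)$. Use Proposition 6.2 with $\eta_2$ and a union bound. With probability tending to one, $\mathcal L(f)<\mathcal L(f_0)$ for all these choices and all rivals simultaneously.

By Proposition 6.1, with probability tending to one the data-driven pair $(\hat\nu,\bar v)$ is one of these pairs. In addition, $f_0$ is admitted in (4.3), every admitted $f$ is within $8Bv$ of $f_0$, and
$$
(1-\eta)\mathbf c(S(x))v\le\hat r(x)\le r(x)\quad\text{for all }x .
$$

If $\theta\ge f_0(x)+2r(x)-\hat r(x)$, the left maximum in (4.3) includes $f_0$, while the right one includes only rivals. So the inequality in (4.3) holds. In the same way it fails when $\theta\le f_0(x)-2r(x)+\hat r(x)$. Therefore, for all $x$,
$$
|\hat S_\infty(x)-S(x)|\le2r(x)-\hat r(x)+\delta\bar v\le(1+3\eta+o(1))\,\mathbf c(S(x))v .
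$$
Since $\eta$ is arbitrary, (5.1) follows.

*Lower bound.* Put $c'=(1-\eta/2)\mathbf c(s)$. By Lemma A.3 and scaling, there is a compactly supported $g$ with
$$
g(0)=c',\qquad[g]_\beta\le1,\qquad J(s)\int|2g|^\alpha<\kappa'
$$
for some $\kappa'<\kappa$. Take $\lfloor1/(2Th)\rfloor$ consecutive cells of length $2Th$, with centres $t_i$, and put
$$
S_\theta(x)=s+v\sum_i\theta_i\,g\big((x-t_i)/h\big),\qquad\theta_i=\pm1 .
$$
If $T$ is large, the gaps between the bumps are long enough for the Hölder condition to hold between points of different bumps. Then $S_\theta\in\Theta_\epsilon$ and $|S_\theta-s|_*\le\eta'$ for large $n$. By continuity of $\mathbf c$, the inequality $\mathcal E_n(\hat S,S_\theta)\le1-\eta$ implies that $\hat S(t_i)-s$ has sign $\theta_i$ for every $i$.

Let the $\theta_i$ be independent and uniform. The likelihood is a product over the cells, and each factor involves one sign. So the probability of recovering all signs is maximized by the likelihood ratio test in each cell.

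Call a cell *regular* if the observation preceding it has modulus at most $1/v$. Given all earlier signs and observations, the test in a regular cell errs with probability at least $n^{-\kappa'}/2$, by Proposition 6.3. By (6.1), at least half of the cells are regular with probability tending to one. Conditioning successively on the past, we find that all signs are recovered with probability at most
$$
o(1)+\big(1-n^{-\kappa'}/2\big)^{c/h}.
$$
This tends to zero, since $1/h=n^{\kappa+o(1)}$. Thus (5.2) holds. ∎

## A Appendix

### A.1 Regular variation

For $\alpha<2$ let $\mu_\alpha$ be the probability measure with density $\frac{\alpha(2-\alpha)}4\chi(z)|z|^{-1-\alpha}$. Let $\mu_2$ be the unit mass at zero. When $G/\chi$ extends to a bounded continuous function, put
$$
\langle G\rangle_\alpha=\int(G/\chi)\,d\mu_\alpha .
$$
Then $\langle G(t\,\cdot)\rangle_\alpha=|t|^\alpha\langle G\rangle_\alpha$ and $J(s)=\langle1-\prod_j\rho(s^j\,\cdot)\rangle_\alpha$.

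**Lemma A.1.** *Let $F\in\mathcal P$ satisfy H₂. Then $\Psi$ is regularly varying at zero with index $\alpha$. Suppose that the functions $G_n/\chi$ are continuous and uniformly bounded, and converge locally uniformly to $G/\chi$. If $u_n\to0$ with $u_n>0$, and $\alpha_n\to\alpha$ in $(0,2]$, then*
$$
\frac{\mathbf EG_n(u_n\xi_1)}{\Psi(u_n)}\to\langle G\rangle_\alpha,\qquad\langle G_n\rangle_{\alpha_n}\to\langle G\rangle_\alpha .
$$
*This applies to $G_n(z)=1-\prod_j\varrho_n(t_{j,n}z)$ under the following conditions:*

- *$0\le\varrho_n\le1$, and the functions $(1-\varrho_n(z))/z^2$ are continuous, uniformly bounded and locally uniformly convergent;*
- *each $t_{j,n}$ converges as $n\to\infty$, and $|t_{j,n}|\le C\gamma^j$ for some $\gamma<1$.*

*Proof.* Let $U(x)=\mathbf E\xi_1^2\mathbf 1_{\{|\xi_1|\le x\}}$. Regular variation of $U$ implies $x^2\mathbf P(|\xi_1|>x)/U(x)\to(2-\alpha)/\alpha$; see [9, Section XVII.5]. Hence $\Psi(u)\sim\frac2\alpha u^2U(1/u)$.

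Consider the probability measures $\chi(z)\mathbf P(u\xi_1\in dz)/\Psi(u)$ as $u\to0$. The mass of $[-t,t]$ tends to $\frac\alpha2t^{2-\alpha}$ for $0<t\le1$. The mass of $\{|z|>t\}$ tends to $\frac{2-\alpha}2t^{-\alpha}$ for $t\ge1$. By symmetry, these measures converge weakly to $\mu_\alpha$. The same formulas show that $\mu_{\alpha_n}\to\mu_\alpha$ weakly. Both limits follow.

For the last assertion, use the identity $1-\prod_jr_j=\sum_j(1-r_j)\prod_{i<j}r_i$. After division by $z^2$, the terms are dominated by $C\gamma^{2j}$. ∎

### A.2 A Taylor bound

**Lemma A.2.** *Let $U(a,b)$ be defined on $\mathbb R^2$ or on a square centred at zero. Suppose that $U$ vanishes on both axes, and that $U$ and its partial derivatives up to order three are bounded by $C_*$. Then*
$$
|U(a,b)|\le C_*\sqrt{\chi(a)\chi(b)},\qquad|U(a,b)+U(a,-b)|\le2C_*\sqrt{\chi(a)}\,\chi(b).
$$

*Proof.* If $|a|,|b|\le1$, integrate $\partial_a\partial_bU$ for the first bound and $\partial_a\partial_b^2U$ for the second. If a variable exceeds one in modulus, omit the differentiation in that variable. ∎

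### A.3 The extremal problem

**Lemma A.3.** *Let $\beta>0$ and $0<\alpha\le2$.*

1. *Let $T_n\to\infty$ and $\alpha_n\to\alpha$. If $|g_n(0)|\ge1$ and $[g_n]_\beta\le1$ on $[-T_n,T_n]$, then $\liminf\int_{-T_n}^{T_n}(|g_n|\wedge T_n)^{\alpha_n}\ge D_\alpha$.*
2. *The integral $\int_0^1(|g|\wedge1)^\alpha$ is bounded away from zero over all $g$ with $|g(0)|\ge1$ and $[g]_\beta\le1$ on $[0,1]$.*
3. *The infimum defining $D_\alpha$ may be restricted to compactly supported functions.*

*Consequently $D_\alpha$ is positive, finite and continuous in $\alpha$.*

*Proof.* On a unit interval, a function with $[g]_\beta\le1$ is within distance one of its Taylor polynomial. Suppose that $|g|\le C$ on half of the interval, in measure. By the Remez inequality, $g,\dots,g^{(r)}$ are then bounded on the whole interval by a constant depending only on $C$ and $\beta$.

For part 1, pass to a subsequence along which the integrals converge to a finite lower limit. The preceding observation and the Arzelà–Ascoli theorem give a locally uniform limit $g$, with $|g(0)|\ge1$ and $[g]_\beta\le1$. Apply Fatou's lemma, and note that $g/g(0)$ is admissible in (2.2).

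If part 2 failed, the same argument would give a continuous $g$ with $|g(0)|\ge1$ that vanishes almost everywhere on $[0,1]$. This is impossible.

For part 3, let $g$ be admissible with $\int|g|^\alpha<\infty$. Then $g,\dots,g^{(r)}$ are bounded on $\mathbb R$. By Leibniz's formula, $[g\,\zeta(\cdot/T)]_\beta\le1+o(1)$ as $T\to\infty$. A dilation by a factor $1+o(1)$ restores the constraint.

Parts 1 and 3 give lower and upper semicontinuity in $\alpha$, respectively. ∎

### A.4 The estimated density

**Lemma A.4.** *Let $F\in\mathcal P$ satisfy H₁, with $p>0$. Uniformly in $\nu\in\mathcal D_n^*$ and $z\in\mathbb R$,*
$$
\|q_\nu'-w'\|_2\to0,\qquad\rho_\nu(z):=\mathbf E\frac{q_\nu(\xi_1+z)}{q_\nu(\xi_1)}\le\rho(z)+o(1)\chi(z).
$$

*Proof.* Take any sequence $\nu\in\mathcal D_n^*$ and write $q=q_\nu$. Let $\bar p$ be the density of $F*\mathcal N(0,M^{-8})$. By H₁, $p$ is bounded and Hölder continuous of order $1/2$. So $\sup|\bar p-p|\le CM^{-2}$.

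Integration by parts bounds $p_\nu-\bar p$ and its derivative by $M^Cm^{-1/2}$. The derivative has $L_1$-norm at most $M^C$, and hence $L_2$-norm at most $M^Cm^{-1/4}$. It follows that
$$
q^2=(p+1/M)(1+O(1/M))\ \text{ uniformly},\qquad q^2\ge\bar p. \tag{A.1}
$$
Convolution does not increase Fisher information, so
$$
\|q'\|_2\le\|(\sqrt{\bar p})'\|_2+o(1)\le\|w'\|_2+o(1).
$$
Also $q\to w$ uniformly. Thus $q'\to w'$ weakly in $L_2$, and by the norm bound also strongly.

The ratio $w/q$ is bounded and tends to one pointwise. Hence
$$
(p/q)'=2w'(w/q)-q'(w/q)^2\to w'\quad\text{in }L_2 .
$$
Since $p$ and $q$ are even,
$$
1-\rho_\nu(z)=\tfrac12\int\nabla_z(p/q)\,\nabla_zq .
$$
The inequality $\|\nabla_zf\|_2\le|z|\,\|f'\|_2$ now gives $|\rho_\nu(z)-\rho(z)|\le o(1)z^2$. This settles $|z|\le1$.

For $|z|>1$, (A.1) gives
$$
\rho_\nu(z)\le(1+o(1))\Big(\rho(z)+\int\frac{p}{\sqrt{1+Mp}}\Big)=\rho(z)+o(1).\qquad∎
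$$

## References

1. F. Akashi, K. Fokianos, J. Hirukawa. Inference for non-stationary heavy tailed time series. arXiv:2212.11253.
2. B. Andrews, M. Calder, R. A. Davis. Maximum likelihood estimation for α-stable autoregressive processes. *Ann. Statist.* 37 (2009).
3. O. Arkoun, J.-Y. Brua, S. Pergamenshchikov. Sequential model selection method for nonparametric autoregression. arXiv:1809.02241.
4. O. Arkoun, J.-Y. Brua, S. Pergamenshchikov. Adaptive efficient robust sequential analysis for autoregressive big data models. arXiv:2104.08018.
5. O. Arkoun, S. Pergamenchtchikov. Sequential robust efficient estimation for nonparametric autoregressive models. arXiv:1304.4848.
6. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42 (2006).
7. R. A. Davis, K. Knight, J. Liu. M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* 40 (1992).
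8. D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99 (1994).
9. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
10. H. Gruber, M. Jirak. Time-varying first-order autoregressive processes with irregular innovations. arXiv:2201.09346.
11. P. J. Huber. Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10 (1968).
12. Yu. M. Kabanov, R. Sh. Liptser, A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71 (1986).
13. A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38 (1993).
14. J.-P. Kreiss. On adaptive estimation in stationary ARMA processes. *Ann. Statist.* 15 (1987).
15. O. V. Lepski. Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.* 36 (1991).
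16. S. Ling. Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *J. R. Stat. Soc. B* 67 (2005).
17. E. Moulines, P. Priouret, F. Roueff. On recursive estimation for time varying autoregressive processes. *Ann. Statist.* 33 (2005).
18. N. Rougerie. On two properties of the Fisher information. *Kinet. Relat. Models* 14 (2021).
19. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
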